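# Training Near Full Rank: The Cost of Threshold and Piecewise-Linear Networks as a Function of the Rank Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $D$ rational data representations, each including a bias feature, have rank $D-k$. At $k=0$, every point's pre-activation can be set separately. For large $k$, training is NP-hard. We study the cost of finding an exact global optimum of the squared error in between.

For a layer of $M'$ thresholds followed by any tabulated readout, we minimize the total error in time $D^{O(kM')}$, up to a polynomial factor. Assuming the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for $M'\le k$. The maximum error is cheaper: it can be minimized in time $(2M')^{O(kM')}$, up to a polynomial factor.

We then classify all continuous piecewise-linear activations with rational coefficients, when the output weights are fixed. Those with at most one non-constant piece, such as ReLU, can be trained in polynomial time for every fixed $k$ and $M'$. For every other one, including leaky ReLU, training is NP-complete already at $k=M'=1$.

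Finally, we train all the weights of a ReLU network. One hidden layer of any width takes polynomial time for fixed $k$. With four spare units, its optimum can be matched in time $2^{O(kM')}$, up to a polynomial factor. With two hidden layers, exact fitting is NP-hard at $k=12$.

## 1 Introduction

Linearly independent data can be fitted by linear algebra. How much harder does each dependency among the points make training?

The rate-matrix paper [S] raised this question by introducing the rank deficit $k=D-\mathrm{Rank}(X)$ as a complexity parameter. For minimizing the maximum error of a threshold layer, it gives a $2^{\Omega(k)}$ lower bound under ETH and a $D^{O(M'k^2)}$ algorithm, whose bit complexity on general inputs it leaves unverified. Its Open Problem 4 asks to close this gap. It also asks about the *total* error, the usual training objective, and conjectures that minimizing it may be NP-complete even at $k=1$.

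We answer both questions for every fixed width $M'\ge2$. The conjecture fails for thresholds unless P = NP. It holds for leaky ReLU, whose slope never vanishes.

**The Model:** The network is $f_3(Wx)$ with $W\in\mathbb R^{M'\times M}$. The inputs $x_1,\dots,x_D\in\mathbb Q^M$ are the representations produced by a fixed feature map. Their last coordinate is $1$, so every unit has a bias. The targets $y_d$ are rational. Parts I and II train $W$ with the readout $f_3$ fixed. Part III trains every layer. No general position or randomness is assumed.

**Contributions.**

1. **Total error of thresholds (Proved; lower bound under ETH).** The best polynomial exponent is $\Theta(kM')$ for $M'\le k$. The upper bound holds at all widths.
2. **Maximum error of thresholds (Proved).** At fixed width, the time is $2^{O(k)}$ times a polynomial whose degree does not depend on $k$. This matches the lower bound in [S].
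3. **Classification of activations (Proved).** With fixed output weights, a continuous piecewise-linear activation gives a polynomial problem at every fixed deficit and width, or an NP-complete problem at deficit and width one. The number of non-constant pieces decides which.
4. **Fully trained ReLU networks (Proved).** One hidden layer is polynomial at fixed deficit. Four spare units reduce training to at most $3k$ points. A second hidden layer makes training NP-hard at constant deficit.

**The method.** A single unit has at least $2^{D-k}$ sign patterns, too many to enumerate. However, at most $2k$ of its signs certify that a pattern is realizable, and the other signs can then be changed freely. Similarly, a ReLU can be replaced by one that has the same outputs and has negative pre-activation on at most $k$ points.

**Relation to prior work.** Exact algorithms for ReLU layers (Arora et al. [2018]) and threshold layers (Khalife and Basu [2022]; Ergen et al. [2023]) enumerate sign patterns. Their exponent grows with the dimension or rank, so they take exponential time near full rank. With dimension as the parameter, one ReLU is W[1]-hard (Froese et al. [2022]), and so is exact fitting with two thresholds (Froese and Hertrich [2023]). Our second result shows that exact fitting behaves differently under the deficit. Other tractable cases restrict the architecture (Brand et al. [2026]) or the loss budget of a single ReLU ([C]).

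We use several established tools:

- Gale duality (Ziegler [1995]), a form of which Gleeson and Ryan [1990] apply to infeasible linear systems;
- color coding (Alon et al. [1995]);
- the encoding of SAT by sums (Pătraşcu and Williams [2010]), and the grouping of variables used in lower bounds such as that of Marx [2010].

The principle that few coupling constraints leave few exceptional coordinates is familiar from the Shapley–Folkman lemma (Aubin and Ekeland [1976]).

**Reading guide.** Section 4 sets up the dual view used throughout. Part I treats thresholds, Part II continuous activations, and Part III fully trained ReLU networks.

## 2 Notation

| Entity | Meaning |
|---|---|
| $X=[x_1,\dots,x_D]$ | Data representation |
| $k=D-\mathrm{Rank}(X)$ | Rank deficit, written $\hat k$ in [S]; running times assume $k\ge1$ |
| $\mathcal E_d=(f_3(Wx_d)-y_d)^2$ | Error of point $d$ |
| $\mathcal E=\sum_d\mathcal E_d$ | Total error |
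| $z=(w\cdot x_d)_d\in\mathbb R^D$ | Pre-activations of one unit on all points |
| $n$ | Bit length of the input |
| $\mathrm{poly}(n)$ | A polynomial independent of $k$ and $M'$ |

A *threshold layer* has $f_3=\hat f_3\circ\mathrm{sgn}$, with $\mathrm{sgn}(0)=+1$. The table of $\hat f_3:\{\pm1\}^{M'}\to\mathbb Q$ is part of the input.

## 3 Table of Results

Upper bounds omit a factor $\mathrm{poly}(n)$. Running-time lower bounds assume ETH.

| Network | Objective | Upper bound | Lower bound |
|---|---|---|---|
| Threshold layer | $\max_d\mathcal E_d$ | $(2M')^{O(kM')}$ | $2^{\Omega(k)}$ for $M'\ge2$ ([S]) |
| Threshold layer | $\mathcal E$ | $(eD/k)^{2kM'}$ | $n^{\Omega(kM')}$ for $M'\le k$ |
| ReLU or hard tanh, fixed output weights | $\mathcal E$ | $(2eD/k)^{kM'}$ | $n^{\Omega(k)}$ at $M'=1$ |
| Two or more non-constant pieces, fixed output weights | $\mathcal E$ | | NP-complete at $k=M'=1$ |
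| One hidden ReLU layer, fully trained | $\mathcal E$ | $D^{O(k\min(M',k))}$ | |
| The same with four spare units | Match the width-$M'$ optimum | $2^{O(kM')}$ | |
| Two hidden ReLU layers, fully trained | $\mathcal E=0$ | | NP-hard at $k=12$ |

## 4 The Dual View of the Data

The pre-activation vectors available to one unit form the row space of $X$. Write this space as $\ker C$, where $C\in\mathbb Q^{k\times D}$ has rank $k$. Its columns $c_d$ are the *Gale vectors* of the points. Thus a unit can produce $z$ exactly when
$$\sum_d z_dc_d=0. \tag{1}$$
The weights are recovered from $z$ by linear algebra. The bias feature gives $\sum_dc_d=0$.

**Building Instances:** Conversely, take any rational vectors $c_d$ with sum zero. A basis of $\ker C$ that includes the all-ones vector supplies the rows of a data matrix of deficit $\mathrm{Rank}(C)$. Our reductions therefore specify only Gale vectors and targets.

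Call $s\in\{\pm1\}^D$ *realizable* if $s=\mathrm{sgn}(z)$ for some $z$ satisfying (1).

- An *obstruction* to $s$ is a nonzero $u\in\mathbb R^k$ with $s_d\langle c_d,u\rangle\ge0$ for all $d$.
- A *certificate* is an assignment of signs $s_d$ to at most $2k$ points such that the vectors $s_dc_d$ generate $\mathbb R^k$ as a cone.

We use Steinitz's theorem: a finite set that generates $\mathbb R^k$ as a cone has a subset of size at most $2k$ that does so (see Davis [1954]).

**Lemma 1 (Certificates).** The following are equivalent: (a) $s$ is realizable; (b) $s$ has no obstruction; (c) $s$ extends a certificate.

*Proof.* Assume (a). After a small increase of the bias, all $z_d$ are nonzero. An obstruction $u$ would satisfy $\sum_d|z_d|s_d\langle c_d,u\rangle=0$, with every term nonnegative. Then $u$ is orthogonal to every $c_d$, so $u=0$. This proves (b).

Assume (b). By Farkas' lemma, the vectors $s_dc_d$ generate $\mathbb R^k$ as a cone. Steinitz's theorem gives (c).

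Assume (c). Write $-\sum_ds_dc_d=\sum_d\beta_ds_dc_d$ with all $\beta_d\ge0$. Then $z_d=s_d(1+\beta_d)$ satisfies (1). ∎

# Part I: Threshold Layers

**Theorem 1 (Threshold Layers).**

1. **Total Error:** Weights minimizing $\mathcal E$ can be found in time $(eD/k)^{2kM'}\mathrm{poly}(n)$.
2. **Maximum Error:** Weights minimizing $\max_d\mathcal E_d$ can be found in time $(2M')^{O(kM')}\mathrm{poly}(n)$.
3. **Lower Bound:** Assume ETH. There are constants $\kappa>0$ and $k_0$ such that, for all $k\ge k_0$ and $1\le M'\le k$, no algorithm minimizes $\mathcal E$ at width $M'$ and deficit at most $k$ in time $O(n^{\kappa kM'})$. For $M'=1$, this holds for minimizing the number of mistakes of a perceptron.

Both algorithms are deterministic. They also work if each point has its own table of losses.

## 5 Minimizing the Total Error

*Proof of Theorem 1.1.*

**Enumerate Certificates:** The number of partial sign assignments on at most $2k$ points is at most
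$$\sum_{i\le2k}\binom{2D}{i}\le(eD/k)^{2k}.$$
Linear programming tests whether one is a certificate. Try every choice of one certificate for each of the $M'$ units.

**Optimize Each Point Alone:** Give each point its cheapest pattern in $\{\pm1\}^{M'}$ among those that agree with the chosen certificates. By Lemma 1, the resulting sign vector of every unit is realizable. Keep the best outcome.

**Correctness:** Each unit of an optimal network extends some certificate. When these certificates are tried, every point can choose its pattern from the optimal network. The total error found is therefore at most the optimum. ∎

## 6 Minimizing the Maximum Error

Here we do not need to know which points carry the certificates. Asking other points for particular signs does no harm, provided that each stays within the error bound.

*Proof of Theorem 1.2.*

**Step 1: Fix a bound.** The optimum is one of at most $D2^{M'}$ numbers. For each candidate $\epsilon$, let $A_d$ be the set of patterns that give $\mathcal E_d\le\epsilon$. Reject the candidate if some $A_d$ is empty.

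**Step 2: Hash the points.** Put $q=2kM'$. Naor et al. [1995] construct, in time $2^{O(q)}\mathrm{poly}(D)$, a family of maps $h:[D]\to[q]$ such that every set of at most $q$ points is mapped injectively by some member.

**Step 3: Enumerate requests.** A request $(b,j,\pm)$ asks the points in bucket $b$ to have the indicated sign on unit $j$. The number of sets of at most $q$ requests is at most
$$\sum_{i\le q}\binom{2qM'}i\le(2eM')^q.$$
For each $h$ and each such set, give point $d$ a pattern in $A_d$ that obeys all requests to bucket $h(d)$. If there is none, give it any pattern in $A_d$. Accept if linear programming shows that every unit's sign vector is realizable.

**Step 4: Correctness.** An accepted choice gives weights with maximum error at most $\epsilon$.

Conversely, suppose such weights exist. Their $M'$ certificates prescribe at most $q$ signs. Some $h$ is injective on the points involved. Try the requests that reproduce those signs. Each certificate point can obey its bucket's requests, because its pattern in the solution does. Every unit then extends its certificate, so Lemma 1 shows that the algorithm accepts. ∎

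## 7 The Matching Lower Bound

This section proves Theorem 1.3.

**Grid Sum:** There are $mt$ *blocks* placed in the cells of an $m\times m$ grid, with exactly $t$ in each row and each column. A block is a list of *items*. Each item has an integer row value and an integer column value. The task is to choose one item per block so that the row values sum to zero in each row, and the column values sum to zero in each column.

*Zero Sum* is the simpler problem with $t$ blocks, one value per item, and one sum.

**Lemma 2 (Source Problems).** Fix $t\ge2m$. A 3SAT formula with $N$ clauses, in which each variable occurs at most three times, reduces to Grid Sum with $O(2^{10N/(mt)})$ items per block and $O(N)$-bit values. For $m=1$, it also reduces to Zero Sum with these bounds.

*Proof.* Use one bit for each occurrence of a variable, and impose equations making its occurrences equal. Express each clause by
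$$\text{sum of its literals}=1+v+v',$$
where $v,v'$ are fresh bits, each regarded as a variable of its own. There are at most $5N$ bits, and each belongs to one variable and one clause.

Divide the variables among $m$ rows and the clauses among $m$ columns, with at most $5N/m+5$ bits in each row and column. This places every bit in a cell. Cut each cell into as few blocks as possible, each with at most
$$\left\lceil\frac{5N/m+5}{t-m}\right\rceil\le\frac{10N}{mt}+6$$
bits. Each row and column has at most $t$ blocks. If a row has fewer, then so does some column, and we add a block with no bits where they cross. The items of a block are the assignments to its bits.

The two sides of each equation differ by at most $3$. Combining a row's equations with weights $1,4,4^2,\dots$ therefore gives one equivalent equation. It is a sum of contributions from the row's blocks, with the constant term assigned to one block. These contributions are the row values. Columns are treated in the same way. For Zero Sum, combine all the equations into one. ∎

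By the sparsification lemma (Impagliazzo et al. [2001]) and the usual copying of variables, ETH gives a $\delta>0$ such that these formulas cannot be decided in time $O(2^{\delta N})$.

**A Cone That Tests a Sum:** Let $\Xi$ be the set of all item values. A vector $u\in\mathbb R^{4t+2}$ has coordinates $\lambda^\pm,\mu_i^\pm,\nu_i^\pm$ for $i\in[t]$. It defines quadratics
$$p_i^\pm(\xi)=\lambda^\pm\xi^2-2\mu_i^\pm\xi+\nu_i^\pm.$$
The *guards* are the following linear functions of $u$:
$$p_i^\pm(\xi)\quad\bigl(\xi\in\Xi+\{-\tfrac1t,0,\tfrac1t\}\bigr),\qquad \sum_i\mu_i^+-\lambda^+,\qquad-\sum_i\mu_i^--\lambda^-.$$
Let $K$ be the cone on which all guards are nonnegative. The guards span the dual space, so their sum $\Psi$ is positive on $K\setminus\{0\}$. The cone contains the unit vector along each $\nu_i^\pm$.

For $\alpha\in\Xi$, define the *probe* $\phi_{i,\alpha}=p_i^+(\alpha)+p_i^-(\alpha)$. Every probe is nonnegative on $K$.

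**Lemma 3 (Sum Test).** Let $\alpha_1,\dots,\alpha_t\in\Xi$. The probes $\phi_{i,\alpha_i}$ have a common zero in $K\setminus\{0\}$ if and only if $\sum_i\alpha_i\ne0$.

*Proof.* If the sum is at least $1$, take $p_i^+=(\xi-\alpha_i)^2$ and $p_i^-=0$. If it is at most $-1$, exchange the roles of $+$ and $-$.

Suppose the sum is zero and $u\in K$ is a common zero. Fix either superscript and omit it. Then $p_i(\alpha_i)=0$, and the guards at $\alpha_i\pm1/t$ give
$$|\mu_i-\lambda\alpha_i|\le\lambda/(2t).$$
Summing gives $|\sum_i\mu_i|\le\lambda/2$. One of the last two guards gives $|\sum_i\mu_i|\ge\lambda$. Hence $\lambda=0$, and then every $\mu_i$ and $\nu_i$ is zero. So $u=0$. ∎

*Proof of Theorem 1.3.* We identify a Gale vector with the linear function it defines.

**One Unit:** Start from Zero Sum. List all the guards, and the probe $\phi_{i,\alpha}$ for each item of value $\alpha$ in block $i$. For each listed function $\phi$, create two points:
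$$(c,y)=(\phi,+1)\quad\text{and}\quad(c,y)=(-\phi,-1).$$
The deficit is $4t+2$. A correctly classified point requires $\phi(u)\ge0$ of an obstruction, and a mistake requires $\phi(u)\le0$.

Consider a realizable sign vector with at most $t$ mistakes. Each of the $2t$ coordinates $\nu_i^\pm$ must occur in the function of some mistake, since otherwise its unit vector is an obstruction. A guard involves at most one of these coordinates, and a probe involves two. So the mistakes are exactly one probe from each block.

By Lemmas 1 and 3, such a set of mistakes is realizable exactly when its values sum to zero. Thus at most $t$ mistakes can be achieved if and only if Zero Sum has a solution.

**Many Units:** Start from Grid Sum. Gale vectors are now functions of $(u,u')\in\mathbb R^{8t+4}$. There are $m$ row units and $m$ column units. We create the following points, with the listed patterns permitted on those units.

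| Gale vector | Permitted pattern |
|---|---|
| $\psi(u)$ and $\psi(u')$ for each guard $\psi$, two copies of each | All $+$ |
| $\Psi(u')$ | Rows $-$, columns $+$ |
| $\Psi(u)$ | Rows $+$, columns $-$ |
| $\phi_{i,\alpha}(u)+\phi_{i',\alpha'}(u')$ for each item | All $+$; or $-$ on exactly its own row and column units |
| Minus the sum of all the above | All $-$ |

Here the item has values $\alpha,\alpha'$, and its block is the $i$th in its row and the $i'$th in its column. An item using its second pattern is *chosen* and costs $1$. Other permitted patterns cost $0$. Forbidden patterns cost $Q=mt+1$. The budget is $mt$.

Suppose all patterns are permitted. An obstruction for a row unit must lie in $K\times K$ and satisfy $\Psi(u')\le0$, so $u'=0$. The obstructions are therefore exactly the nonzero $u\in K$ at which the row's chosen probes vanish. Columns are symmetric.

If a block has no chosen item, the corresponding $\nu_i^+$ unit vector obstructs its row unit. The budget therefore forces exactly one chosen item per block. By Lemma 3, all $2m$ units are then realizable exactly when the choice solves Grid Sum.

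**One Common Readout:** We still have to express these costs as squared errors. Sort the points into $m^2+5$ types: one for the items of each cell, two for the two copies of the guards, and three for the remaining points. Costs depend only on the type and the pattern.

Add $\lceil\log_2(m^2+5)\rceil$ address units, whose pattern is read as an integer $\tau$. Give the types distinct addresses, with complementary addresses for the two guard types. Define
$$\hat f_3=2Q\tau+(\text{cost of the main pattern for type }\tau),\qquad y_d=2Q\tau(d),$$
where $\tau(d)$ is the address of $d$'s type and unused addresses have cost $Q$.

A wrong address or a forbidden pattern gives squared error at least $Q^2$. The correct addresses are realizable: each guard receives both signs on each address unit, which leaves no obstruction. Hence $\mathcal E\le mt$ is achievable exactly when Grid Sum has a solution. The width is at most $5m$ and the deficit is $8t+4$.

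**Running Time:** Given large $k$ and $5\le M'\le k$, take
$$t=\lfloor(k-4)/8\rfloor,\qquad m=\min(\lfloor M'/5\rfloor,\lfloor t/2\rfloor).$$
For $M'<5$, use the one-unit construction with the same $t$. The readout ignores unused units.

In both cases the instance has length $\mathrm{poly}(N)\,2^{O(N/(kM'))}$, with an absolute constant in the exponent, and is built in time polynomial in that length. For small enough $\kappa$ and large enough $k_0$, an $O(n^{\kappa kM'})$ algorithm would decide the formula in time $O(2^{\delta N})$. ∎

# Part II: Continuous Activations

Fix a continuous piecewise-linear $\sigma$ with finitely many maximal pieces and rational coefficients. The network is $\sum_{j=1}^{M'}a_j\sigma(w_j\cdot x)$, with given rational output weights $a_j$.

If $\sigma$ is affine, training is least squares. Call a non-affine $\sigma$ a *clamp* if it has exactly one non-constant piece. ReLU, ReLU6 and hard tanh are clamps.

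**Theorem 2 (Classification of Activations).**

1. **Clamps:** For a clamp, $\mathcal E$ can be minimized in time $(2eD/k)^{kM'}\mathrm{poly}(n)$.
2. **Their Lower Bound:** Assume ETH. For each clamp there is $\kappa>0$ such that, for all large $k$, no algorithm minimizes $\mathcal E$ at deficit at most $k$ in time $O(n^{\kappa k})$. This holds with $M'=a_1=1$.
3. **All Other Activations:** If $\sigma$ has at least two non-constant pieces, deciding whether $\mathcal E$ can meet a given budget is NP-complete for $k=M'=a_1=1$.

For one unit, we may apply invertible rational affine changes to the input and output of $\sigma$. Input changes preserve (1), because $\sum_dc_d=0$. Output changes only transform the targets and the budget.

## 8 Clamps

*Proof of Theorem 2.1.* Let $[L,U]$ be the non-constant piece. One endpoint may be infinite.

**Few Points Need to Leave the Piece:** Take $z\in\ker C$. Let $\bar z$ be its coordinatewise clipping to $[L,U]$, and put $v=z-\bar z$.

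The vector $Cv$ lies in the cone generated by the vectors $\mathrm{sgn}(v_d)c_d$ with $v_d\ne0$. By Carathéodory's theorem for cones, there is $v'$ with $Cv'=Cv$ and at most $k$ nonzero entries, each satisfying $v'_dv_d>0$.

Then $z'=\bar z+v'$ lies in $\ker C$ and has $\sigma(z')=\sigma(z)$. All but at most $k$ of its entries lie in $[L,U]$.

**Enumerate the Exceptions:** For each unit, guess its exceptional points and their sides. There are at most $\sum_{i\le k}\binom{2D}i\le(2eD/k)^k$ guesses per unit. Require $z_d\le L$ or $z_d\ge U$ at the exceptions, and $L\le z_d\le U$ elsewhere.

Under these constraints, all outputs are affine in the weights. Minimizing $\mathcal E$ is a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al. [1980]). ∎

*Proof of Theorem 2.2.* Normalize $\sigma$ to be nondecreasing, with $\sigma(z)=\max(z,0)$ for $z\le3$.

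**The Instance:** Start from Zero Sum with $t=k-1$. An item $a$ of value $\alpha_a$ in block $i$ gets Gale vector $c_a=(e_i,\alpha_a)\in\mathbb R^{t+1}$ and target $\epsilon$. Two anchor points have targets $1+\epsilon$ and $2+\epsilon$. Their Gale vectors are determined by
$$c'+c''=-\sum_ac_a,\qquad c'+2c''=\rho:=(1,\dots,1,0).$$
The budget is $t\epsilon^2$. Choose a positive rational $\epsilon$ of polynomial bit length such that
$$\zeta:=\epsilon\sqrt t\sum_d\|c_d\|<\frac1{1+t\max_a|\alpha_a|},\qquad\epsilon(1+\sqrt t)<1.$$

**A Solution Meets the Budget:** Put the chosen items at $z_a=\epsilon-1$ and all other points at their targets. This satisfies (1) and has error $t\epsilon^2$.

**The Converse:** Suppose the budget is met. The set $S$ of items with $z_a\le0$ has size at most $t$. Every other pre-activation is within $\epsilon\sqrt t$ of its target. So (1) gives
$$\Bigl\|\rho+\sum_{a\in S}(z_a-\epsilon)c_a\Bigr\|\le\zeta.$$
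The first $t$ coordinates force one item of $S$ in each block, with $|z_a-\epsilon+1|\le\zeta$. The last coordinate then gives $|\sum_{a\in S}\alpha_a|<1$, so this sum is zero. Lemma 2 gives the running-time bound as in Section 7. ∎

## 9 NP-Completeness at Deficit One

*Proof of Theorem 2.3.* For membership in NP, guess the piece containing each pre-activation and solve a convex quadratic program.

For hardness, the Gale vectors are scalars. If $\sigma$ is monotone, take it to be nondecreasing. Two consecutive non-constant pieces then either meet or are separated by a bounded flat piece. This gives three cases.

### Case 1: Monotone, with two positive slopes meeting

Normalize so that, for outputs $u$ near zero,
$$\sigma^{-1}(u)=u+\gamma|u|,\qquad0<\gamma<1. \tag{2}$$
If necessary, replacing $\sigma(z)$ by $-\sigma(-z)$ makes $\gamma$ positive.

**Partition with Squares:** It is NP-hard to decide whether positive rationals $r_i$ admit signs with $\sum_i\pm r_i^2=0$. To see this, take a Partition instance $b_1,\dots,b_N$ with sum $\Sigma\ge2$. Put $L_i=2^i\Sigma$ and use the pairs $L_i\pm b_i/L_i$. The two squares in pair $i$ differ by $4b_i$, and their sum lies in $[2L_i^2,3L_i^2]$.

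Suppose $i$ is the last pair with equal signs. It contributes at least $2L_i^2$ in absolute value. Earlier pairs contribute at most $L_i^2$, and later pairs at most $4\Sigma<L_i^2$. So a zero sum must use opposite signs in every pair, and the sum is then $4\sum_i\pm b_i$.

**The Instance:** First suppose that (2) holds everywhere. Put
$$A=\sum_ir_i,\qquad u^*=\frac{\gamma^2\sum_ir_i^2}{(1+\gamma)A}.$$
Point $i$ has $c_i=r_i$ and $y_i=-r_i$. One anchor has $c_0=-A$ and $y_0=u^*+(1+\gamma)A$. Constraint (1) is $\sum_ir_iz_i=Az_0$.

**An Exact Formula for the Error:** Write $u_d=\sigma(z_d)$. By (2),
$$(u_i+r_i)^2=(|u_i|-\gamma r_i)^2+(1-\gamma^2)r_i^2+2r_iz_i.$$
Summing and using the constraint gives
$$\mathcal E=\sum_i(|u_i|-\gamma r_i)^2+(1-\gamma^2)\sum_ir_i^2+h(u_0),$$
where $h(u)=(u-y_0)^2+2A(u+\gamma|u|)$. This function is strictly convex, and $h'(u^*)=0$.

Set the budget to $(1-\gamma^2)\sum_ir_i^2+h(u^*)$. It is met exactly when $u_0=u^*$ and $u_i=s_i\gamma r_i$ for some signs $s_i$. For these outputs,
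$$\sum_ir_iz_i-Az_0=\gamma\sum_is_ir_i^2.$$
So the budget is achievable exactly when the squares can be partitioned.

**Localization:** Multiply all targets by a small $\epsilon>0$ and the budget by $\epsilon^2$. An $\epsilon$ of polynomial bit length ensures that all outputs meeting the budget lie where (2) holds. Since (2) is positively homogeneous, the same argument applies.

### Case 2: Monotone, with a bounded flat piece

Normalize so that $\sigma^{-1}(0)=[0,1]$. Take a Subset Sum instance with positive integers $b_1,\dots,b_N$ and target $T\ge1$.

**The Instance:** Choose positive rationals $\beta_i$ with $|\beta_i^2-b_i|\le1/(4N)$. Point $i$ has $c_i=b_i$ and target $-\epsilon\beta_i$.

Fix distinct rationals $\pi',\pi''$ in the interior of a non-constant piece. Two anchors have targets $\sigma(\pi'),\sigma(\pi'')$ and coefficients determined by
$$c'+c''=-\sum_ib_i,\qquad c'\pi'+c''\pi''=-(T-\tfrac12).$$
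The budget is $\epsilon^2(T+\frac14)$. Each $o(1)$ below is bounded by $\epsilon$ times a computable number of polynomial bit length. Choose $\epsilon$ so that all of them are smaller than $1/10$.

**A Solution Meets the Budget:** Suppose $\sum_{i\in I}b_i=T$. Give zero error to the anchors and to the points outside $I$. The latter have $z_i=o(1)$. Constraint (1) then holds when the points of $I$ share a pre-activation $(T-\frac12+o(1))/T\in(0,1)$. The error is $\epsilon^2\sum_{i\in I}\beta_i^2$, which is within the budget.

**The Converse:** Suppose the budget is met, and let $I=\{i:z_i\ge0\}$. Each such point costs at least $\epsilon^2\beta_i^2$, so $\sum_{i\in I}b_i\le T+\frac12$. The anchors are within $o(1)$ of $\pi',\pi''$, and every $z_i\le1+o(1)$. Therefore
$$T-\tfrac12-o(1)\le\sum_ib_iz_i\le\sum_{i\in I}b_i+o(1).$$
By integrality, $\sum_{i\in I}b_i=T$.

### Case 3: Not monotone

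Here even zero error is hard. Choose distinct rational values $y,y'$ of $\sigma$, neither taken at a breakpoint, such that
$$P=\sigma^{-1}(y)=\{p_1<\dots<p_q\},\qquad q\ge2.$$
The set $P'=\sigma^{-1}(y')$ is also finite. Fix $p'\in P'$. At zero error, a point with target $y$ or $y'$ is a variable ranging over $P$ or $P'$.

**A System of Equations:** Given a Subset Sum instance, use variables $h_1,\dots,h_q,v_i,w_i\in P$ and $h'\in P'$. Impose
$$h_j-h_1=\frac{p_j-p_1}{p_q-p_1}(h_q-h_1),\qquad h'-h_1=\frac{p'-p_1}{p_q-p_1}(h_q-h_1),$$
$$v_i-h_1=\frac{p_q-p_1}{p_2-p_1}(w_i-h_1),\qquad\sum_ib_i(v_i-h_1)=T(h_q-h_1).$$
The coefficients of each equation sum to zero.

Since $h'\notin P$, we have $h_q\ne h_1$. So $p_j\mapsto h_j$ is an injective affine map of $P$ into itself, and hence a bijection. Applying its inverse to the $P$-valued variables preserves the second line. We may thus assume $h_j=p_j$ there.

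Then $w_i\in\{p_1,p_2\}$, because a larger value would give $v_i>p_q$. Hence $v_i\in\{p_1,p_q\}$, and the last equation is Subset Sum. Conversely, every Subset Sum solution gives a solution of the system with $h_j=p_j$ and $h'=p'$.

**One Dependency:** Scale the equations so that their residuals are integers on all admissible assignments. Let the integer $\Lambda$ exceed the absolute value of every residual. Their combination with weights $1,\Lambda,\Lambda^2,\dots$ vanishes exactly when they all do. Its coefficients sum to zero and have polynomial bit length. Take them as the $c_d$. ∎

# Part III: Fully Trained ReLU Networks

**Theorem 3 (Width and Depth).** Let all weights and biases be trainable, and let the output node be affine.

1. **One Hidden Layer:** At width $M'$, the error $\mathcal E$ can be minimized in time $D^{O(k\min(M',k))}\mathrm{poly}(n)$.
2. **Four Spare Units:** In time $2^{O(kM')}\mathrm{poly}(n)$, one can find a one-hidden-layer network of width $M'+4$ whose total error is at most the optimum at width $M'$.
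3. **Two Hidden Layers:** With hidden widths $1$ and $2$, deciding whether zero error is possible is NP-hard at $k=12$.

Write $z^+$ for the coordinatewise ReLU of $z$.

## 10 One Hidden Layer

*Proof of Theorem 3.1.* Let $\mathcal S$ be the span of all vectors $z^+$ with $z\in\ker C$. It contains $\ker C$, since $z=z^+-(-z)^+$. It therefore contains every network's output vector.

The codimension of $\ker C$ in $\mathcal S$ is at most $k$. So every element of $\mathcal S$ is a vector of $\ker C$ plus a combination of at most $k$ unit outputs. Width beyond $k+2$ thus adds no new output vectors.

By positive homogeneity, the output weights can be taken to be $\pm1$. Enumerate them for $\min(M',k+2)$ units. Apply the algorithm of Theorem 2.1, with the output bias as one more variable in each quadratic program. ∎

## 11 Four Spare Units

*Proof of Theorem 3.2.*

**Step 1: Find a small core.** By the matroid union theorem (Schrijver [2003], Chapter 42), the largest total size of three disjoint independent sets of Gale vectors is
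$$\min_{F\subseteq[D]}\Bigl(D-|F|+3\dim\mathrm{span}\{c_d:d\in F\}\Bigr).$$
Three optimal sets and a minimizing $F$ can be found in polynomial time.

The minimum is at most $3k$, so the core $S=[D]\setminus F$ has at most $3k$ points. Equality forces the three sets to meet $F$ in disjoint bases $B_1,B_2,B_3$ of $\mathrm{span}\{c_d:d\in F\}$.

**Step 2: Split the other points.** Set $z=0$ on $S$ and $z=-1$ on $F\setminus(B_1\cup B_3)$. On $B_1$, use the values $\theta,\theta^2,\dots$. Solve (1) for the entries on $B_3$.

The change-of-basis matrix has no zero row, so each of these entries is a nonconstant polynomial in $\theta$ of degree at most $k$. Some $\theta\in\{1,\dots,k^2+1\}$ makes them all nonzero. Now $F$ splits into $F_+=\{z>0\}\supseteq B_1$ and $F_-=\{z<0\}\supseteq B_2$.

**Step 3: Fit any correction outside the core.** Let $r$ be any vector supported on $F$. There is $v\in\ker C$, supported on $F$, with $v=r$ on $F_+$: use the entries on $B_2$ to satisfy (1). Using $B_1$ gives a corresponding $v'$ with $v'=r$ on $F_-$. For large enough $H$, of polynomial bit length,
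$$(Hz+v)^+-(Hz)^++(-Hz+v')^+-(-Hz)^+=r.$$
This uses four units, all of which vanish on $S$. Taking differences of ReLUs in this way also appears in Bubeck et al. [2020].

**Step 4: Train on the core.** Minimize the width-$M'$ error on $S$ by enumerating the output signs and the at most $2^{3kM'}$ activation patterns, solving a convex quadratic program for each. Cancel the residual on $F$ by Step 3. The resulting total error is the optimum on $S$, which is at most the optimum on all the points. ∎

Steps 1–3 do not depend on the network trained in Step 4. For any architecture, a parallel branch of four ReLUs therefore reduces training to at most $3k$ points in the same sense.

## 12 Two Hidden Layers

*Proof of Theorem 3.3.* Such a network has the form $\Gamma(w\cdot x)$, where $\Gamma$ is continuous and piecewise linear with at most three breakpoints. One available choice is
$$G(\theta)=(4-\theta^+)^++(\theta^+-8)^+.$$

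**The Instance:** Take a Partition instance $b_1,\dots,b_N$. Create thirteen points $[\theta]$, for $\theta=-2,\dots,10$, with targets $G(\theta)$. Impose the eleven dependencies saying that $z_{[\theta]}$ is affine in $\theta$. Add $N$ points with target $2$ and the twelfth dependency
$$\sum_ib_i(z_i-z_{[6]})=0.$$
A partition gives zero error with $\Gamma=G$, $z_{[\theta]}=\theta$ and $z_i=6\pm4$.

**The Converse:** Suppose the error is zero, and write $z_{[\theta]}=\alpha\theta+\beta$. The targets force $\alpha\ne0$.

The function $\theta\mapsto\Gamma(\alpha\theta+\beta)$ needs a breakpoint in each of $(-1,1)$, $(3,5)$ and $(7,9)$, so it has no others. Each of the four remaining intervals contains at least two samples. These determine its four lines, and continuity shows that it equals $G$.

Hence $(z_i-\beta)/\alpha\in G^{-1}(2)=\{2,10\}$. The twelfth dependency now says $\sum_i\pm b_i=0$. ∎

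## 13 Discussion

**Flat Regions Help Near Full Rank.** In [S], sensitive activations are associated with easy training and flat ones with hardness. For exact optimization at bounded deficit, the comparison can go the other way. A point in an unbounded flat region can absorb arbitrarily large imbalance in one direction of (1) at no further cost, so few such points are needed. With leaky ReLU, the imbalance is shared among all the points, and each must choose a side of the kink.

**Scope.** The NP-hardness results concern exact optima with numbers written in binary. They do not rule out efficient approximation. The algorithms are global methods and make no claim about gradient descent. The threshold readout must be tabulated, or otherwise easy to search: if it were an arbitrary circuit of unbounded width, fitting one point would already contain SAT.

## 14 Open Problems

1. **Exact Fitting with ReLUs.** Can zero error for one hidden layer be decided in time $g(k,M')\,\mathrm{poly}(n)$ without spare units?
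2. **Smooth Activations.** At fixed deficit, can a sigmoid or softplus unit be trained to accuracy $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$?
3. **Dependence on Width.** Is the factor $\log M'$ in the exponent of Theorem 1.2 necessary?

## 15 Conclusion

**Proved outright.** Threshold layers and clamp layers can be trained exactly in polynomial time at every fixed deficit and width. For the maximum error of thresholds, the deficit contributes only a factor $2^{O(k)}$ at fixed width. Every continuous piecewise-linear activation with two non-constant pieces is NP-complete at deficit one. Fully trained ReLU networks remain polynomial at fixed deficit with one hidden layer and become NP-hard with two.

**Proved assuming ETH.** The exponent for the total error is $\Theta(kM')$ for threshold layers with $M'\le k$, and $\Theta(k)$ for a single clamp.
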